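\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Randomized midpoint sampling without bias]{Randomized midpoint sampling without bias:\\ the optimal convergence rate in high dimension}
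\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a constant step size, the randomized midpoint Langevin Monte Carlo converges exponentially fast to a biased limit. We study the cost of removing the bias when only gradients of the potential are available. Let the target on $\R^d$ be $m$-strongly log-concave and $L$-smooth, with $\kappa=L/m\geq2$. We first give a Markov chain with two gradient evaluations per step that preserves the target exactly and converges exponentially in $\chi^2$-divergence. We then prove that any gradient-only algorithm preserving all $L$-smooth targets needs $\Omega(\sqrt{\kappa d})$ expected evaluations to mix from warm starts, already on a Gaussian. It needs $\Omega(\sqrt d)$ even if only the $m$-strongly log-concave ones must be preserved. For $\kappa\leq d$, we match the first bound by a kinetic midpoint sampler that makes $O(\sqrt{\kappa d})$ evaluations on every run.
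\end{abstract}

\maketitle

\section{Introduction}

We wish to sample from $\pi(\dif x)\propto e^{-U(x)}\dif x$ on $\R^d$ using evaluations of $\nabla U$. Suppose that $m{\rm I}\preceq\nabla^2U\preceq L{\rm I}$, and write $\kappa=L/m$. The Langevin diffusion $\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t$ preserves $\pi$, and most gradient methods discretize it or its kinetic version. The randomized midpoint Langevin Monte Carlo (RLMC), which goes back to Shen and Lee \cite{sl}, takes the steps
\begin{align*}
Y_k&=X_k-u_k\eta\nabla U(X_k)+\sqrt{2u_k\eta}\,\xi_k',\\
X_{k+1}&=X_k-\eta\nabla U(Y_k)+\sqrt{2\eta}\,\xi_k .
\end{align*}
Here $u_k$ is uniform on $[0,1]$, and $\xi_k,\xi_k'$ are standard Gaussian vectors. They come from one Brownian path in \cite{hbe} and are independent in \cite{lss}. Each step evaluates the gradient at the current point and at a random midpoint.

He et al.\ \cite{hbe} studied the invariant law of this chain, which in general differs from $\pi$. Li, Shen and Su \cite{lss}, whose paper is our starting point, give two convergence results. With a constant step size, the chain converges exponentially fast to its biased invariant law. With suitable step sizes $\gamma_n\downarrow0$, it converges to $\pi$, with an error bound of order $\gamma_n^{1/2}$ on smooth test functions. This raises two questions. Can a chain with the same two gradient evaluations per step converge exponentially fast to $\pi$ itself? If so, what is the best rate per gradient evaluation that a method without bias can have?

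A Metropolis correction removes the bias, but it uses values of $U$. Piecewise deterministic processes such as the bouncy particle sampler \cite{bvd} and the Zig-Zag process \cite{bfr} preserve $\pi$ and use only gradients, in random and unbounded number. From the rates of Lu and Wang \cite{lw}, Lu and Luo \cite{ll} obtained a cost of $O(\sqrt\kappa\,d)$ expected evaluations per constant reduction of the $\chi^2$-divergence for the bouncy particle sampler. Ou and Wang \cite{ow} gave an exact gradient-only sampler in fixed dimension. As for lower bounds, Cao et al.\ \cite{clw} proved that the randomized midpoint method is optimal for approximating kinetic Langevin paths, and Chevallier \cite{chev} proved an $\Omega(\sqrt d)$ bound for piecewise deterministic samplers. Neither bound concerns general sampling algorithms. Indeed, when a small total variation error is allowed, $\tilde O(\sqrt\kappa\,d^{1/4})$ gradient evaluations suffice from a warm start \cite{pbps}. At fixed $\kappa$ and fixed accuracy the query complexity is even $d^{o(1)}$ \cite{oa,zw}.

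We answer the first question affirmatively (Theorem \ref{t1}), and the second up to a universal constant when $2\leq\kappa\leq d$. Any gradient-only algorithm that preserves all $L$-smooth targets needs $\Omega(\sqrt{\kappa d})$ evaluations to mix (Theorem \ref{t2}). A kinetic midpoint sampler attains this order with a deterministic budget (Theorem \ref{t4}). Thus, at fixed $\kappa$, asking for no bias raises the optimal dimension exponent from $0$ to $1/2$. We also show that a deterministic budget rules out reversible methods (Theorem \ref{t3}).

Section \ref{mr} contains the statements. The two-gradient chain is analysed in Section \ref{s3}, the lower bounds are proved in Section \ref{s4}, and the kinetic sampler is treated in Section \ref{s5}.

\vspace{10pt}
\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{\rm op}$ for the operator norm, and $s_\pm=\max(\pm s,0)$. The letters $c,C$ denote positive universal constants that may change from line to line. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|=\|\cdot\|_\pi$. When $U$ varies we write $\pi_U$ for $\pi$. Put
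\[
d_{\rm TV}(\nu,\pi)=\sup_A|\nu(A)-\pi(A)|,\qquad \chi^2(\nu|\pi)=\Big\|\frac{\dif\nu}{\dif\pi}-1\Big\|^2 .
\]
For a Markov kernel $Q$ with $\pi Q=\pi$, let $\varrho(Q)=\sup\{\|Qf\|:\pi(f)=0,\ \|f\|\leq1\}$. It suffices to take bounded $f$ here. By duality,
\begin{align}\label{dual}
\chi^2(\nu Q^n|\pi)\leq\varrho(Q)^{2n}\chi^2(\nu|\pi).
\end{align}
The Langevin generator is $\A g=\Delta g-\langle\nabla U,\nabla g\rangle$.

\section{Main results}\label{mr}

All convergence rates are proved under the assumption used in \cite{lss}.

\begin{assumption}\label{ass}
$U\in\mathcal C^2(\R^d,\R)$, $\nabla U(0)=0$, and $m{\rm I}\preceq\nabla^2U\preceq L{\rm I}$, where $0<m<L$.
\end{assumption}

Let $\U_{m,L}$ be the class of these potentials. Let $\U_L\supset\U_{m,L}$ be the class of all $U\in\mathcal C^2$ with $\nabla U(0)=0$, $\|\nabla^2U\|_{\rm op}\leq L$ and $\int e^{-U}<\infty$. Below, $\U$ stands for either class.

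\begin{definition}\label{def}
A \emph{gradient sampler} receives a point $X_0$ and an independent random seed. It evaluates $\nabla U$ at an almost surely finite number $N$ of points and returns a point $X_1$. The evaluation points, the decision to stop and the output are arbitrary measurable functions of $X_0$, the seed and the gradients seen so far. They may depend on $d,m,L$. Let $Q_U$ be the kernel from $X_0$ to $X_1$.

The sampler is \emph{unbiased on $\U$} if $\pi_UQ_U=\pi_U$ for all $U\in\U$. It \emph{mixes} $\pi_U$ if $d_{\rm TV}(\nu Q_U,\pi_U)\leq1/4$ for every probability measure $\nu\leq2\pi_U$.
\end{definition}

\begin{remark}
Any fixed number of steps of an unbiased sampler is again one. So is a gradient-driven process that preserves the product of $\pi_U$ and a fixed velocity law, when it is started with a fresh velocity and simulated exactly for a fixed time. So is a gradient algorithm that ignores $X_0$ and returns an exact sample.
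\end{remark}

Our first chain has a step size $\eta>0$. Put $\delta=\sqrt\eta$, and let ${\rm fold}:\R\to[-\delta,\delta]$ be the map that equals the identity on $[-\delta,\delta]$ and is symmetric about $\delta$ and about $-\delta$. Given $X_k=x$, draw independently a uniform unit vector $e$ and a uniform $u\in[-1,1]$. Define the random midpoint and a rate by
\[
y=x+u\delta e,\qquad \lambda=|\langle e,\nabla U(y)\rangle|+L\delta+\delta^{-1}.
\]
Then draw independently an exponential variable $\tau$ of rate $\lambda$ and a sign $\sigma$, and set
\begin{align}\label{chain}
X_{k+1}=y+{\rm fold}(-u\delta+\sigma\tau)\,e,\qquad \PP(\sigma=\pm1)=\frac12\Big(1\mp\frac{\langle e,\nabla U(x)\rangle}{\lambda}\Big).
\end{align}
Thus $x$ travels a distance $\tau$ along the segment $[y-\delta e,y+\delta e]$, with reflection at its ends. A step uses two gradients and has no rejection. Denote its kernel by $Q_\eta$.

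\begin{theorem}\label{t1}
For every $\eta>0$, the chain \eqref{chain} is unbiased on $\U_L$. Under Assumption \ref{ass} and for $\eta\leq1/L$, we have $\varrho(Q_\eta)^2\leq1-cm\eta/d$. Hence
\[
\chi^2(\nu Q_\eta^n|\pi)\leq e^{-cm\eta n/d}\,\chi^2(\nu|\pi),\qquad n\geq0 .
\]
\end{theorem}

\begin{remark}
One may take $\nu=N(0,L^{-1}{\rm I})$, which satisfies $\nu\leq\kappa^{d/2}\pi$. Since $|\nu(f)-\pi(f)|^2\leq{\rm Var}_\pi(f)\chi^2(\nu|\pi)$, the theorem gives exponential convergence to $\pi(f)$, uniformly over $|f|\leq1+|x|^2$. Up to normalization, these include the test functions of both theorems of \cite{lss}.
\end{remark}

We turn to lower bounds. Say that $U\in\U$ has \emph{margin} $\beta>0$ if $U+\varphi\in\U$ for every bounded $\varphi\in\mathcal C^2$ with $\|\nabla^2\varphi\|_{\rm op}\leq\beta$ and $\nabla\varphi(0)=0$. The Gaussian potential $U_*=a|x|^2/2$ has margin $ra$, where
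\[
(a,r)=(m,\ \kappa-1)\ \text{ if }\U=\U_L,\qquad (a,r)=\Big(\frac{L+m}2,\ \frac{\kappa-1}{\kappa+1}\Big)\ \text{ if }\U=\U_{m,L}.
\]
The next theorem says that an unbiased sampler moves only $O(\beta^{-1/2})$ per gradient evaluation, whatever the dimension. The unbiased case is $D=0$.

\begin{theorem}\label{t2}
Let $D\geq0$, and let a gradient sampler satisfy $\pi_UQ_U\leq e^D\pi_U$ for all $U\in\U$. If $U\in\U$ has margin $\beta$ and $X_0\sim\pi_U$, then
\begin{align}\label{speed}
\E\Big[2^{\sqrt\beta\,|X_1-X_0|/3}\,4^{-N}\Big]\leq32\,e^D .
\end{align}
For $U=U_*$ this has the following consequences.

(i) If the sampler mixes $\pi_{U_*}$, then $\E N+D\geq\frac1{162}\sqrt{rd}-3$.

(ii) If $D=0$ and $N\leq N_0$ on every run, then $1-\varrho(Q_{U_*})\leq C(N_0+1)^2/(rd)$.
\end{theorem}

\begin{remark}
For $\kappa\geq2$ and $D=0$, part (i) gives $\Omega(\sqrt{\kappa d})$ on $\U_L$ and $\Omega(\sqrt d)$ on $\U_{m,L}$. Part (ii) shows that the one-step contraction $1-c/(\kappa d)$ of Theorem \ref{t1}, at $\eta=1/L$, has the best possible order among two-gradient samplers that are unbiased on $\U_L$.

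Part (i) tolerates a large multiplicative bias. Suppose that, for each $U\in\U$, a chain has an invariant law whose density with respect to $\pi_U$ lies in $[e^{-D/2},e^{D/2}]$. Then every power of its kernel satisfies the hypothesis, so the bound keeps its order for $D\leq c\sqrt{rd}$.
\end{remark}

\begin{theorem}\label{t3}
Let a gradient sampler make at most $N_0<\infty$ evaluations on every run, and let $Q_U$ be reversible with respect to $\pi_U$ for all $U\in\U$. If $U\in\U$ has a positive margin and $X_0\sim\pi_U$, then $X_1=X_0$ almost surely.
\end{theorem}

The last theorem shows that the bound of Theorem \ref{t2}(i) on $\U_L$ is attained when $2\leq\kappa\leq d$. The sampler runs a chain with a velocity, whose steps again use one gradient at the current point and one at a midpoint. It is defined in Subsection \ref{pre5}.

\begin{theorem}\label{t4}
There is a gradient sampler, with kernel $P$, that is unbiased on $\U_L$ and makes at most $C\sqrt{\kappa\max(d,\kappa)}$ evaluations on every run, such that under Assumption \ref{ass}
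\[
\chi^2(\nu P^n|\pi)\leq4^{-n}\chi^2(\nu|\pi),\qquad n\geq0 .
\]
In particular, it mixes $\pi_U$ for every $U\in\U_{m,L}$.
\end{theorem}

\begin{remark}
For $2\leq\kappa\leq d$, the cost of mixing every target in $\U_{m,L}$ by a sampler that is unbiased on $\U_L$ is therefore $\Theta(\sqrt{\kappa d})$. This holds whether the cost is counted in stationary expectation or on every run. In this range the upper bound improves on \cite{ll} by a factor $\sqrt d$. If unbiasedness is required only on $\U_{m,L}$, the cost is $\Theta(\sqrt d)$ for each fixed $\kappa>1$. We do not determine the sharp dependence on $\kappa$ in that case, nor when $\kappa>d$.
\end{remark}

\section{Exponential ergodicity of the two-gradient chain}\label{s3}

On its segment, the chain \eqref{chain} is a Zig-Zag process \cite{bfr} observed at the times of a Poisson clock. The random placement of the segment is borrowed from slice sampling \cite{neal}. A sign tilted by the gradient also appears in the biased scheme of \cite{ig}. To get the rate we test against $\A g$, as in the hypocoercivity arguments of \cite{dms,lw}. We state two lemmas, deduce the theorem, and then prove the lemmas.

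\subsection{Proof of Theorem \ref{t1}}

The first lemma collects standard facts.

\begin{lemma}\label{calc}
Let Assumption \ref{ass} hold.

(i) For every unit vector $e$ and compactly supported Lipschitz function $\phi$,
\[
\int\big((\partial_eU)^2-2\partial_e^2U\big)\phi^2\,\dif\pi\leq4\|\partial_e\phi\|^2 .
\]

(ii) For every vector field $\Xi\in\mathcal C^1_c$,
\[
\|\dv\Xi-\langle\nabla U,\Xi\rangle\|^2=\int\big({\rm tr}[(\nabla\Xi)^2]+\langle\nabla^2U\,\Xi,\Xi\rangle\big)\dif\pi .
\]
In particular, for $g\in\mathcal C_c^\infty$,
\begin{align}\label{boch}
\|\A g\|^2=\|\nabla^2g\|^2+\int\langle\nabla^2U\nabla g,\nabla g\rangle\dif\pi\geq\|\nabla^2g\|^2+m\|\nabla g\|^2 .
\end{align}

(iii) The functions $\A g$, $g\in\mathcal C_c^\infty$, are dense in $\{f\in L^2(\pi):\pi(f)=0\}$.
\end{lemma}

Fix $y$ and $e$. For $|t|\leq\delta$ put $V(t)=U(y+te)$, and let $\bar\pi\propto e^{-V(t)}\dif t$ be the corresponding probability measure on $[-\delta,\delta]$. Let $k$ be the kernel by which \eqref{chain} updates $t=\langle x-y,e\rangle$. Note that $\lambda$ does not depend on $t$, and that $|V'|\leq\lambda$.

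\begin{lemma}\label{seg}
For $U\in\U_L$ we have $\bar\pi k=\bar\pi$. If $f$ is bounded and measurable on $[-\delta,\delta]$, then $w(t)=\frac\lambda2\int_\R e^{-\lambda|s|}f({\rm fold}(t+s))\dif s$ is of class $\mathcal C^1$ and
\[
\|f\|_{\bar\pi}^2-\|kf\|_{\bar\pi}^2\geq\lambda^{-2}\|w'\|_{\bar\pi}^2+\|f-w\|_{\bar\pi}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $x\sim\pi$. Given $(y,e)$, the variable $t=-u\delta$ has law $\bar\pi$. Lemma \ref{seg} therefore gives $\pi Q_\eta=\pi$.

Now let Assumption \ref{ass} hold and $\eta\leq1/L$. Let $f$ be bounded with $\pi(f)=0$, and apply Lemma \ref{seg} to $t\mapsto f(y+te)$. Since $Q_\eta f(x)=\E[kf\,|\,x]$, Jensen's inequality yields
\[
\En:=\|f\|^2-\|Q_\eta f\|^2\geq\E\big[\lambda^{-2}w'^2+(f-w)^2\big].
\]
For $g\in\mathcal C_c^\infty$ put $\phi(t)=\omega(t/\delta)\,\partial_eg(y+te)$, where $\omega(s)=\frac32(1-s^2)$. Then
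\[
\phi'-V'\phi=\omega\,(\partial_e^2g-\partial_eU\,\partial_eg)+\delta^{-1}\omega'\,\partial_eg .
\]
The variable $t/\delta$ is uniform on $[-1,1]$ and independent of $(x,e)$. Moreover $\E\omega=1$, $\E\omega'=0$ and $\E ee^\top={\rm I}/d$. Hence
\[
\frac1d\,\pi(f\A g)=\E\big[f(\phi'-V'\phi)\big]=\E\big[(f-w)(\phi'-V'\phi)\big]-\E[w'\phi],
\]
where we integrated by parts on the segment and used $\phi(\pm\delta)=0$.

We have $\lambda\leq|\partial_eU(x)|+3/\delta$. By the Cauchy--Schwarz inequality, Lemma \ref{calc}(i) and \eqref{boch},
\begin{align*}
\frac1{d^2}\,\pi(f\A g)^2&\leq\En\;\E\big[\lambda^2\phi^2+(\phi'-V'\phi)^2\big]\\
&\leq C\En\;\E\big[(\partial_e^2g)^2+\big((\partial_eU)^2+\eta^{-1}\big)(\partial_eg)^2\big]\\
&\leq C\En\;\E\big[|\nabla^2g\,e|^2+\eta^{-1}(\partial_eg)^2\big]\leq\frac{C\En}{dm\eta}\|\A g\|^2 .
\end{align*}
Lemma \ref{calc}(iii) now gives $\En\geq cm\eta\|f\|^2/d$, and \eqref{dual} finishes the proof.
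\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{calc}]
(i) Expand $0\leq\|2\partial_e\phi-\phi\,\partial_eU\|^2$ and use
\[
\int\partial_e(\phi^2)\,\partial_eU\,\dif\pi=\int\phi^2\big((\partial_eU)^2-\partial_e^2U\big)\dif\pi .
\]

(ii) The adjoint of $\partial_i$ in $L^2(\pi)$ is $\partial_i^*=-\partial_i+\partial_iU$, and $\partial_j\partial_i^*=\partial_i^*\partial_j+\partial_{ij}U$. Expanding $\|\sum_i\partial_i^*\Xi_i\|^2$ gives the identity for smooth $\Xi$. Mollification extends it to $\mathcal C_c^1$.

(iii) Each $\A g$ has mean zero. Let $f\in L^2(\pi)$ be orthogonal to all of them. Then $\Delta(fe^{-U})=-\dv(fe^{-U}\nabla U)\in H^{-1}_{\rm loc}$, so $f\in H^1_{\rm loc}$. Consequently $\int\langle\nabla f,\nabla g\rangle\dif\pi=0$ for all compactly supported $g\in H^1$. Taking $g=\xi^2f$ with a cut-off function $\xi$ gives $\|\xi\nabla f\|\leq2\|f\nabla\xi\|$. Let $\xi\uparrow1$ with $\sup|\nabla\xi|\to0$. We find that $f$ is constant.
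\end{proof}

\begin{proof}[Proof of Lemma \ref{seg}]
Put $w_\pm(t)=\E f({\rm fold}(t\pm\tau))$, so that $w=(w_++w_-)/2$. These functions are Lipschitz, and $w_\pm'=\pm\lambda(w_\pm-f)$ almost everywhere on $[-\delta,\delta]$. Hence $w'=\lambda(w_+-w_-)/2$ and
\[
f=w-\lambda^{-2}w''\quad\text{a.e.},\qquad kf=w-\lambda^{-2}V'w' .
\]
The symmetry of ${\rm fold}$ gives $w'(\pm\delta)=0$. Thus $kf-f=\lambda^{-2}e^V(e^{-V}w')'$ has mean zero under $\bar\pi$, which proves $\bar\pi k=\bar\pi$. Integration by parts also gives
\begin{align*}
\|f\|_{\bar\pi}^2-\|kf\|_{\bar\pi}^2&=\int\Big(-\frac{2w(w''-V'w')}{\lambda^2}+\frac{w''^2-V'^2w'^2}{\lambda^4}\Big)\dif\bar\pi\\
&=\int\Big(\Big(2-\frac{V'^2}{\lambda^2}\Big)\frac{w'^2}{\lambda^2}+(f-w)^2\Big)\dif\bar\pi .
\end{align*}
The claim follows from $|V'|\leq\lambda$.
\end{proof}

\section{Lower bounds for gradient samplers}\label{s4}

A sampler that moves far with few evaluations leaves many spherical shells around its output unexplored. On each of them we may insert a step in the potential that the sampler does not see. These steps make the output exponentially less likely than the starting point under the new target, and invariance limits the probability of such a move.

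\subsection{Preliminaries}

Let $\psi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\psi\in\mathcal C^2(\R)$, $0\leq\psi'\leq2$ and $|\psi''|\leq6$.

\begin{lemma}\label{hide}
In the setting of Theorem \ref{t2}, let $U-\varphi\in\U$, and let $\varphi$ vanish on a Borel set $B$. Run the sampler on $U$ from $X_0\sim\pi_U$. Let $H$ be the event that $\nabla\varphi=0$ at all evaluation points. Then
\[
\E\big[e^{\varphi(X_0)}\one_H\one_B(X_1)\big]\leq e^D\pi_U(B).
\]
\end{lemma}

\begin{lemma}\label{zeros}
Let $p,q$ be real polynomials of degree at most $N_0$, and let $\alpha>0$. If $e^{\alpha t}p(t)-q(t)$ has $2N_0+2$ distinct real zeros, then $p=0$.
\end{lemma}

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\delta=3/\sqrt\beta$. Fix $z\in\R^d$, a Borel set $B\subset\{|x-z|\leq\delta\}$ and an integer $J$. For $\sigma\in\{0,1\}^J$ define
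\[
\varphi_\sigma(x)=(\log3)\sum_{j=1}^J\sigma_j\,\psi\Big(\frac{|x-z|}\delta-j\Big).
\]
This function is bounded, of class $\mathcal C^2$, and zero on $B$. The gradient and Hessian of its $j$-th term vanish outside $S_j=\{j\delta<|x-z|<(j+1)\delta\}$. On $S_j$, the eigenvalues of that Hessian are at most $\log3$ times $|\psi''|/\delta^2$ or $\psi'/(\delta|x-z|)$ in absolute value. The shells are disjoint, so $\|\nabla^2\varphi_\sigma\|_{\rm op}\leq6(\log3)/\delta^2\leq\beta$.

Run the sampler on $U$. Call $j$ \emph{visited} if $S_j$ contains the origin or an evaluation point. At most $N+1$ indices are visited. Let $H_\sigma$ be the event that $\sigma_j=0$ for all visited $j\leq J$. Then
\begin{align}\label{each}
\E\big[e^{\varphi_\sigma(X_0)}\one_{H_\sigma}\one_B(X_1)\big]\leq e^D\pi_U(B).
\end{align}
Indeed, if $\nabla\varphi_\sigma(0)\neq0$ then $H_\sigma$ is empty. Otherwise $U-\varphi_\sigma\in\U$, and Lemma \ref{hide} applies.

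Average \eqref{each} over a uniform $\sigma$. For a fixed run, the average of $e^{\varphi_\sigma(X_0)}\one_{H_\sigma}$ is a product over $j$. A visited index contributes $1/2$. An unvisited index contributes at least $1$, and exactly $(1+3)/2=2$ if $(j+1)\delta\leq|X_0-z|$. Let $J_0$ be the number of $j\geq1$ satisfying this last inequality. The product is then at least $2^{\min(J_0,J)}4^{-N-1}$. On $\{X_1\in B\}$ we have $J_0\geq|X_1-X_0|/\delta-3$. Letting $J\to\infty$, we obtain
\[
\E\big[2^{|X_1-X_0|/\delta}\,4^{-N}\one_B(X_1)\big]\leq32\,e^D\pi_U(B).
\]
Summing over a countable partition of $\R^d$ into such sets $B$ proves \eqref{speed}.

(i) We may assume $\E N<\infty$. Jensen's inequality and \eqref{speed}, with $\beta=ra$, give
\begin{align}\label{jen}
\sqrt{ra}\;\E|X_1-X_0|\leq6(\E N+D)+15 .
\end{align}
Let $\pi=\pi_{U_*}$ and fix a coordinate $i$. We have $\pi(x^i\leq-\frac1{4\sqrt a})>0.4$ and $\pi(\,\cdot\,|\,x^i>0)\leq2\pi$. Since the sampler mixes $\pi$,
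\[
\PP\Big(X_1^i\leq-\frac1{4\sqrt a}\,\Big|\,X_0^i>0\Big)\geq0.15 .
\]
The same holds with the signs reversed. Hence $\E|X_1^i-X_0^i|\geq1/(27\sqrt a)$, and
\[
\E|X_1-X_0|\geq\frac1{\sqrt d}\sum_{i=1}^d\E|X_1^i-X_0^i|\geq\frac1{27}\sqrt{\frac da}.
\]
Inserting this in \eqref{jen} proves (i).

(ii) By \eqref{speed}, $\PP(\sqrt{ra}\,|X_1-X_0|/3\geq2N_0+5+s)\leq2^{-s}$ for $s\geq0$. Therefore $\E|X_1-X_0|^2\leq C(N_0+1)^2/(ra)$. On the other hand $\E[X_0^iX_1^i]\leq\varrho(Q_{U_*})/a$, so $\E|X_1-X_0|^2\geq2d(1-\varrho(Q_{U_*}))/a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use the symmetrization argument of Minsky and Papert \cite{mp}. Let $\beta$ be a margin of $U$. Fix a coordinate $i$ and rationals $s<t$ with $0\notin[s,t]$. Put $J=2N_0+1$, $\delta=(t-s)/J$, $\alpha=\beta\delta^2/6$ and
\[
\varphi_\sigma(x)=\alpha\sum_{j=1}^{J}\sigma_j\,\psi\Big(\frac{x^i-s}\delta-j+1\Big),\qquad\sigma\in\{0,1\}^J .
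\]
Then $U+\varphi_\sigma\in\U$. Also $\varphi_\sigma=0$ on $A=\{x^i\leq s\}$ and $\varphi_\sigma=\alpha\sum_j\sigma_j$ on $B=\{x^i\geq t\}$. Reversibility gives
\begin{align}\label{db}
e^{\alpha\sum_j\sigma_j}\int_AQ_{U+\varphi_\sigma}(x,B)\,\pi_U(\dif x)=\int_BQ_{U+\varphi_\sigma}(x,A)\,\pi_U(\dif x).
\end{align}
The gradient at any given point depends on at most one $\sigma_j$. For a fixed input and seed, the output is thus computed from $\sigma$ by a decision tree of depth at most $N_0$. Hence both integrals in \eqref{db} are multilinear polynomials in $\sigma$ of degree at most $N_0$.

The average of a multilinear monomial of degree $l$ over $\{\sum_j\sigma_j=k\}$ is $\binom kl/\binom Jl$, a polynomial in $k$ of degree $l$. Averaging \eqref{db} therefore gives $e^{\alpha k}p(k)=q(k)$ for $k=0,\dots,J$, with $p,q$ of degree at most $N_0$. By Lemma \ref{zeros}, $\PP(X_0\in A,X_1\in B)=p(0)=0$.

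As $s,t$ vary, this shows that $X_1^i\leq X_0^i$ almost surely. Reversibility gives the opposite inequality, and $i$ was arbitrary.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{hide}]
On $H$, induction over the evaluations shows that the runs on $U$ and on $U-\varphi$ with the same input and seed coincide. We have $\pi_{U-\varphi}=Z^{-1}e^\varphi\pi_U$ for a constant $Z$. Hence
\[
Z^{-1}\E\big[e^{\varphi(X_0)}\one_H\one_B(X_1)\big]\leq(\pi_{U-\varphi}Q_{U-\varphi})(B)\leq e^D\pi_{U-\varphi}(B)=Z^{-1}e^D\pi_U(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{zeros}]
The derivative of order $N_0+1$ is $e^{\alpha t}\tilde p(t)$, where $\tilde p$ has the same degree as $p$. By Rolle's theorem it has $N_0+1$ zeros. So $\tilde p=0$, and hence $p=0$.
\end{proof}

\section{Convergence of the kinetic midpoint sampler}\label{s5}

The sampler is built on a bouncy particle \cite{bvd} that moves in a random constant force field $-\zeta$ and bounces off the remaining gradient $\nabla U-\zeta$. Dividing the force between flow and bounces is a known device \cite{van,pbps}, and compensating linear potentials were used to speed up event-chain algorithms in \cite{lkm}. Bounces impede motion along $\nabla U-\zeta$, and we randomize $\zeta$ so that no direction is always impeded. As in \cite{ll}, one gradient bounds the bounce rate over a short time window. As in \cite{st}, a refused bounce reverses the velocity. We obtain a deterministic budget by counting steps instead of time, which is possible because the chain of steps has an explicit invariant measure.

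\subsection{Preliminaries}\label{pre5}

By scaling we take $L=1$. If $\kappa>d$, we append $\lceil\kappa\rceil-d$ fresh independent $N(0,1/m)$ coordinates, run the sampler for the product target, and discard them. This preserves unbiasedness and does not increase $\varrho$. So we assume from now on that $\kappa\leq d$, and hence
\begin{align}\label{md}
d\geq2,\qquad 1/d\leq m .
\end{align}
Let $U\in\U_1$ and $h=d^{-1/2}$.

\medskip\noindent\emph{States.} An \emph{arc} is a triple $\gamma=(y,p,\zeta)$ of vectors with $|\zeta|=\sqrt d$, and $y$ is its \emph{midpoint}. A state is a pair $z=(\gamma,t)$ with $|t|\leq h$. Its position and velocity are
\[
x=y+tp-\tfrac12t^2\zeta,\qquad v=p-t\zeta .
\]
For fixed $(\zeta,t)$, the map $(y,p)\mapsto(x,v)$ is a volume-preserving bijection, so we also write $z=(x,v,\zeta,t)$. The symbol $\partial_t$ always denotes the derivative at fixed $\gamma$. Put
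\begin{align}\label{sdef}
b=\nabla U(x)-\zeta,\qquad s=\langle v,b\rangle=\partial_t\big(U(x)+\tfrac12|v|^2\big),
\end{align}
and $\hat b=b/|b|$ (a fixed unit vector if $b=0$). From the gradient at the midpoint we compute
\[
\rho=|\nabla U(y)|+\sqrt d+h(|p|+1)^2,\qquad\lambda=2|\langle p,\nabla U(y)-\zeta\rangle|+2\rho .
\]
The arc is \emph{good} if $\rho\leq40\sqrt d$. Set $\theta=1$ on good arcs and $\theta=\sqrt d/\lambda$ on the others. Since $\lambda\geq2\sqrt d$, we always have
\begin{align}\label{theta}
1\leq\theta^{-1}\leq h\lambda .
\end{align}

\begin{lemma}\label{env}
Every state satisfies
\[
2|s|\leq\lambda\leq2|s|+4\rho,\qquad |b|\leq\rho\leq|\nabla U(x)|+3h|v|^2+7\sqrt d .
\]
In particular, every state in $\T=\{|\nabla U(x)|\leq3\sqrt d,\ |v|\leq3\sqrt d\}$ has a good arc.
\end{lemma}

\noindent\emph{One step.} For a state $z$ with $-h<t\leq h$, define a candidate
\[
z^*=(x,v-2\langle v,\hat b\rangle\hat b,\zeta,t)\ \text{ if }t<h,\qquad z^*=(x,v,\zeta,-h)\ \text{ if }t=h .
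\]
Put $\Phi(z)=z^*$ if the arcs of $z$ and $z^*$ are both good, and $\Phi(z)=(x,-v,\zeta,-t)$ otherwise. The kernel $K$ performs two operations.
\begin{enumerate}
\item If $t=h$, replace $z$ by $\Phi(z)$. If $t<h$, do so with probability $s_+/\lambda\leq1/2$.
\item Draw an exponential time $\tau$ with the rate $\lambda$ of the present arc. Keep the arc and replace $t$ by $\min(t+\tau,h)$.
\end{enumerate}
The gradient at the midpoint of the present arc is stored. A step then needs at most two new gradients, at $x$ and at the midpoint of the arc of $z^*$.

Let $\mu$ be the law of independent $x\sim\pi$, $v\sim N(0,{\rm I})$ and $\zeta$ uniform on its sphere. We will show that $K$ preserves
\[
M(\dif z)=\theta\,\mu(\dif x,\dif v,\dif\zeta)\big(\lambda\,\dif t+\delta_h(\dif t)\big),
\]
where $\delta_h$ is the unit mass at $h$. Write $M(\dif z)=\pi(\dif x)M_x(\dif v,\dif\zeta,\dif t)$ and $c_0=1/1200$.

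\medskip\noindent\emph{The sampler.} Given $x$, draw $\zeta$ and toss a fair coin.
\begin{itemize}
\item On heads, take $t=h$ and $v\sim N(0,{\rm I})$. Keep the state with probability $2c_0\theta$.
\item On tails, take $t$ uniform on $(-h,h)$ and $v\sim N(0,{\rm I}+\hat b\hat b^\top)$. Keep the state with probability $4\sqrt2\,c_0h\theta\lambda\,e^{-\langle v,\hat b\rangle^2/4}$.
\end{itemize}
The last probability is below $1$, because Lemma \ref{env} gives $h\theta\lambda\leq40(2|\langle v,\hat b\rangle|+4)$, and $(2u+4)e^{-u^2/4}\leq5$ for $u\geq0$. The density of $N(0,{\rm I}+\hat b\hat b^\top)$ with respect to $N(0,{\rm I})$ is $e^{\langle v,\hat b\rangle^2/4}/\sqrt2$. So the kept state has the sub-probability law $c_0M_x$. In particular, $M$ is finite and
\begin{align}\label{mass}
c_0\|f\|_M^2\leq\|f\|^2\quad\text{for functions $f$ of $x$.}
\end{align}

Let $\epsilon=(\kappa d)^{-1/2}$, $q=\epsilon/(1+\epsilon)$ and $n_*=\lceil C_*/q\rceil$, where $C_*$ is a universal constant chosen below. If no state is kept, return $x$. Otherwise draw an independent $G$ with $\PP(G=k)=q(1-q)^k$, $k\geq0$, make $\min(G,n_*)$ steps of $K$, and return the position. Call this kernel $P_0$. It uses at most $2+2n_*\leq C\sqrt{\kappa d}$ gradients.

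\medskip
The analysis rests on two more lemmas. For a bounded function $F$ of the state, let $W(z)$ be the mean of $F$ after operation (2) alone, started from $z$. Put $\tilde F=W$ on $\{t<h\}$ and $\tilde F=W\circ\Phi$ on $\{t=h\}$. Define the bilinear form
\[
I(F,\phi)=\int_{-h}^h\!\int F\,\big[-\partial_t\phi+s_-(\phi\circ\Phi-\phi)\big]\dif\mu\,\dif t+\int\big[F\,(\phi-\phi\circ\Phi)\big]_{t=h}\dif\mu .
\]

\begin{lemma}\label{ibp}
The map $\Phi$ preserves $x$, $\zeta$, $|v|$ and $\theta$. On $\{|t|<h\}$ it is an involution that preserves $\dif\mu\,\dif t$ and changes the sign of $s$. It carries $\mu$ on $\{t=h\}$ to $\mu$ on $\{t=-h\}$. Moreover, for bounded measurable $F$,
\begin{align}\label{id}
\int(KF-F)\,\phi\,\theta^{-1}\dif M=I(\tilde F,\phi)
\end{align}
if $\phi=\theta$, or if $\phi=\langle v,\Xi(x,\zeta)\rangle$ with $\Xi\in\mathcal C^1_c$.
\end{lemma}

Put $\ell=|s|+|\nabla U(x)|+h|v|^2+\sqrt d$. Then $h\ell\geq1$, and $\lambda\leq28\ell$ by Lemma \ref{env}.

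\begin{lemma}\label{test}
Let Assumption \ref{ass} and \eqref{md} hold. For every $g\in\mathcal C_c^\infty$ there is a field $\Xi(x,\zeta)$ in $\mathcal C_c^1$, with average $\nabla g(x)$ over $\zeta$, such that $\phi=\langle v,\Xi\rangle$ satisfies $\phi\circ\Phi=\phi$ on $\T$ and
\[
\|\partial_t\phi\|_\mu+\|\one_{\T^c}\,\ell\phi\|_\mu+\epsilon\|\ell\phi\|_\mu\leq C\|\A g\| .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{t4}}

\emph{Invariance.} We have $\partial_t\theta=0$ and $\theta\circ\Phi=\theta$, so \eqref{id} with $\phi=\theta$ gives $MK=M$. For a bounded function $f$ of $x$, put $F_*=\E K^{\min(G,n_*)}f$. Then
\begin{align}\label{P0}
P_0f(x)=\big(1-c_0M_x(1)\big)f(x)+c_0M_x(F_*).
\end{align}
Since $M(F_*)=M(f)$, we get $\pi P_0=\pi$ for every $U\in\U_1$.

\medskip\noindent\emph{Dissipation.} From now on let Assumption \ref{ass} hold and $\pi(f)=0$. Put $F=\E K^Gf$. Then $F=qf+(1-q)KF$, that is, $KF-F=\epsilon(F-f)$. Using this and $MK=M$, we find
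\begin{align*}
\En:=\|f\|_M^2-\|F\|_M^2&=\|f-F\|_M^2+\frac2\epsilon\int F\,(F-KF)\,\dif M\\
&=\|f-F\|_M^2+\frac1\epsilon\iint\big(F(z')-F(z)\big)^2K(z,\dif z')M(\dif z).
\end{align*}
When $t<h$, operation (1) does nothing with probability at least $1/2$. When $t=h$, it always applies $\Phi$. By Jensen's inequality, the double integral is thus at least $\frac12\|\tilde F-F\|_M^2$. As $\epsilon\leq1$,
\begin{align}\label{diss}
\|F-f\|_M^2\leq\En,\qquad\|\tilde F-f\|_M^2\leq4\En .
\end{align}

\noindent\emph{Duality.} Let $g\in\mathcal C_c^\infty$, and take $\phi=\langle v,\Xi\rangle$ from Lemma \ref{test}. We have
\begin{align}\label{dt}
\partial_t\phi=\langle\nabla\Xi\,v,v\rangle-\langle\zeta,\Xi\rangle,
\end{align}
where $\nabla$ acts on $x$. We first compute $I(f,\phi)$. By the properties of $\Phi$ in Lemma \ref{ibp}, its boundary term vanishes, and $fs_-(\phi\circ\Phi-\phi)$ has the same integral as $f(s_+-s_-)\phi=fs\phi$. The average of $-\partial_t\phi+s\phi$ over $v$ is $-\dv\Xi+\langle\nabla U,\Xi\rangle$, whose average over $\zeta$ is $-\A g$. Hence $I(f,\phi)=-2h\,\pi(f\A g)$, and \eqref{id} gives
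\begin{align}\label{main}
2h\,\pi(f\A g)=I(\tilde F-f,\phi)-\epsilon\int(F-f)\,\phi\,\theta^{-1}\dif M .
\end{align}

We bound the right-hand side by the Cauchy--Schwarz inequality, \eqref{theta} and \eqref{diss}. On $\{t<h\}$ we have $\dif\mu\,\dif t\leq h\,\dif M$. Also $\phi\circ\Phi-\phi$ vanishes on $\T$, and $\Phi$ preserves $\T$, $s^2$ and $\dif\mu\,\dif t$. So the first integral in $I(\tilde F-f,\phi)$ is at most
\[
Ch\sqrt\En\,\big(\|\partial_t\phi\|_\mu+\|\one_{\T^c}\,s\phi\|_\mu\big)
\]
in absolute value. On $\{t=h\}$ we have $|\phi-\phi\circ\Phi|\leq2|\phi|\one_{\T^c}$ and $\theta^{-1}\leq Ch^2\ell^2$. So the boundary term is at most $Ch\sqrt\En\,\|\one_{\T^c}\,\ell\phi\|_\mu$. Finally,
\[
\|\phi\,\theta^{-1}\|_M^2\leq\iint\phi^2\,h\lambda\,\big(\lambda\,\dif t+\delta_h(\dif t)\big)\dif\mu\leq Ch^2\|\ell\phi\|_\mu^2,
\]
so the last term of \eqref{main} is at most $Ch\sqrt\En\,\epsilon\|\ell\phi\|_\mu$. Lemma \ref{test} now yields $|\pi(f\A g)|\leq C\sqrt\En\,\|\A g\|$. By Lemma \ref{calc}(iii), $\En\geq c_1\|f\|^2$ for a universal $c_1>0$ that does not depend on $C_*$.

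\medskip\noindent\emph{Conclusion.} Both $F$ and $F_*$ have $L^2(M)$-norm at most $\|f\|_M$, and $\|F_*-F\|_M\leq2(1-q)^{n_*}\|f\|_M$. Hence $\|F_*\|_M^2\leq\|F\|_M^2+4e^{-C_*}\|f\|_M^2$. Jensen's inequality in \eqref{P0}, together with \eqref{mass}, gives
\[
\|f\|^2-\|P_0f\|^2\geq c_0\big(\|f\|_M^2-\|F_*\|_M^2\big)\geq\big(c_0c_1-4e^{-C_*}\big)\|f\|^2 .
\]
Choose $C_*$ with $4e^{-C_*}\leq c_0c_1/2$. A fixed universal power $P$ of $P_0$ then has $\varrho(P)\leq1/2$, and \eqref{dual} gives the stated rate. If $\nu\leq2\pi$, then $\chi^2(\nu|\pi)\leq1$, so $d_{\rm TV}(\nu P,\pi)\leq\frac12\chi^2(\nu P|\pi)^{1/2}\leq\frac14$. \qed

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{env}]
We have $|v-p|\leq1$ and $|\nabla U(x)-\nabla U(y)|\leq|x-y|\leq h(|p|+1)$. This gives $|b|\leq\rho$. It also shows that
\[
s-\langle p,\nabla U(y)-\zeta\rangle=\langle v-p,\nabla U(y)-\zeta\rangle+\langle v,\nabla U(x)-\nabla U(y)\rangle
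\]
is at most $\rho$ in absolute value, which proves the bounds on $\lambda$. Next,
\[
\rho\leq|\nabla U(x)|+\sqrt d+\tfrac32h(|v|+2)^2\leq|\nabla U(x)|+\sqrt d+3h|v|^2+12h,
\]
and $12h\leq6\sqrt d$. On $\T$ we obtain $\rho\leq37\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ibp}]
The reversal $S(x,v,\zeta,t)=(x,-v,\zeta,-t)$ replaces the arc $(y,p,\zeta)$ by $(y,-p,\zeta)$. So it preserves $\rho$, $\lambda$ and $\theta$. When $\Phi(z)=z^*$ is accepted, both arcs have $\theta=1$. Hence $\theta\circ\Phi=\theta$.

On $\{|t|<h\}$, the maps $S$ and $z\mapsto z^*$ are commuting involutions. Each preserves $\dif\mu\,\dif t$ and changes the sign of $s$. The set where the arcs of $z$ and $z^*$ are both good is invariant under both maps, so $\Phi$ has the same properties. At $t=h$, the set of $(x,v,\zeta)$ for which both states $(x,v,\zeta,\pm h)$ have good arcs is symmetric under $v\mapsto-v$. The map $\Phi$ keeps $v$ on this set and negates it elsewhere, so it preserves $\mu$.

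Along an arc,
\[
W(\gamma,t)=\int_t^h\lambda e^{-\lambda(u-t)}F(\gamma,u)\,\dif u+e^{-\lambda(h-t)}F(\gamma,h).
\]
Thus $W$ is Lipschitz in $t$, $\partial_tW=\lambda(W-F)$ almost everywhere, and $W=F$ at $t=h$. It follows that
\[
\lambda(KF-F)=\partial_tW+s_+(W\circ\Phi-W)\ \ (t<h),\qquad KF-F=W\circ\Phi-W\ \ (t=h).
\]
In the coordinates $(\gamma,t)$, the measure $\dif\mu\,\dif t$ has density proportional to $e^{-U(x)-|v|^2/2}$. By \eqref{sdef}, integration by parts along the arcs gives
\[
\iint\phi\,\partial_tW\,\dif\mu\,\dif t=\iint W(s\phi-\partial_t\phi)\,\dif\mu\,\dif t+\int[W\phi]_{t=h}\dif\mu-\int[W\phi]_{t=-h}\dif\mu .
\]
Changing variables by $\Phi$, we also have
\begin{align*}
\iint s_+(W\circ\Phi)\,\phi\,\dif\mu\,\dif t&=\iint s_-W\,(\phi\circ\Phi)\,\dif\mu\,\dif t,\\
\int[W\phi]_{t=-h}\dif\mu&=\int[(W\phi)\circ\Phi]_{t=h}\dif\mu .
\end{align*}
Combining these formulas and using $s-s_+=-s_-$ proves \eqref{id}. All the integrals converge absolutely. For $\phi=\theta$ this holds because $|s|\leq\lambda$ and $M$ is finite. In the other case the integrands have compact support in $x$ and polynomial growth in $v$.
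\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
By \eqref{boch} and \eqref{md},
\begin{align}\label{b2}
\|\nabla^2g\|^2+d^{-1}\|\nabla g\|^2\leq\|\A g\|^2 .
\end{align}
We begin with a tail estimate. Let $\xi=\min\{1,(h|\nabla U|-2)_+\}$, which is $h$-Lipschitz. Where $\xi\neq0$ we have $|\nabla U|^2-2\Delta U\geq|\nabla U|^2/2$. Apply Lemma \ref{calc}(i) to $\xi\,\partial_jg$, and sum over $j$ and over the coordinate directions $e$. This gives
\begin{align}\label{tail}
\int_{|\nabla U|\geq3\sqrt d}|\nabla U|^2|\nabla g|^2\dif\pi\leq16\big(\|\nabla^2g\|^2+d^{-1}\|\nabla g\|^2\big)\leq16\|\A g\|^2 .
\end{align}

\emph{The field.} Let $\iota$ be a concave nondecreasing $\mathcal C^1$ function on $[0,\infty)$ with $\iota(u)=u$ for $u\leq3\sqrt d$ and $\iota\leq4\sqrt d$. Put $\Gamma=\iota(|\nabla U|)\nabla U/|\nabla U|$, with $\Gamma=0$ where $\nabla U=0$. Then $\Gamma\in\mathcal C^1$, $|\Gamma|\leq4\sqrt d$ and $\|\nabla\Gamma\|_{\rm op}\leq1$. Define
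\[
\Xi=\alpha_1\nabla g-\alpha_2\zeta,\qquad\alpha_1=\frac{\langle\zeta,\zeta-\Gamma\rangle}{d-1},\qquad\alpha_2=\frac{\langle\nabla g,\zeta-\Gamma\rangle}{d-1}.
\]
Since $\E\zeta=0$ and $\E\zeta\zeta^\top={\rm I}$, the average of $\Xi$ is $\nabla g$. Also $\langle\Xi,\zeta-\Gamma\rangle=0$, so $\langle\Xi,b\rangle=0$ whenever $|\nabla U|\leq3\sqrt d$. On $\T$ we have $\Phi(z)=z^*$ by Lemma \ref{env}, and therefore $\phi\circ\Phi=\phi$.

From $|\zeta-\Gamma|\leq5\sqrt d$ and $d-1\geq d/2$ we get
\begin{gather*}
|\alpha_1|\leq10,\qquad\sqrt d\,|\alpha_2|\leq10|\nabla g|,\\
|\nabla\alpha_1|\leq2h,\qquad\sqrt d\,|\nabla\alpha_2|\leq10|\nabla^2g|+2h|\nabla g| .
\end{gather*}
Thus $|\Xi|\leq20|\nabla g|$ and $|\nabla\Xi|\leq20|\nabla^2g|+4h|\nabla g|$. By \eqref{b2}, $\|\nabla\Xi\|_\mu\leq C\|\A g\|$.

\emph{The first norm.} Averaging the square of \eqref{dt} over $v$ and using $\zeta=\nabla U-b$, we obtain
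\[
\|\partial_t\phi\|_\mu^2\leq2\|\nabla\Xi\|_\mu^2+2\|\dv\Xi-\langle\nabla U,\Xi\rangle\|_\mu^2+2\|\langle b,\Xi\rangle\|_\mu^2 .
\]
The function $\langle b,\Xi\rangle$ vanishes unless $|\nabla U|>3\sqrt d$, and there it is at most $C|\nabla U||\nabla g|$ in absolute value. So \eqref{tail} controls the last term. By Lemma \ref{calc}(ii), it remains to bound the integral of
\[
\langle\nabla^2U\,\Xi,\Xi\rangle\leq200\langle\nabla^2U\nabla g,\nabla g\rangle+2d\alpha_2^2 .
\]
The first part is controlled by \eqref{boch}. For the second, note that
\[
\|\langle\Gamma,\nabla g\rangle\|\leq\|\langle\nabla U,\nabla g\rangle\|\leq\|\Delta g\|+\|\A g\|\leq(\sqrt d+1)\|\A g\| .
\]
Together with \eqref{b2}, this gives
\[
d\|\alpha_2\|_\mu^2=\frac d{(d-1)^2}\big(\|\nabla g\|^2+\|\langle\Gamma,\nabla g\rangle\|^2\big)\leq C\|\A g\|^2 .
\]
Hence $\|\partial_t\phi\|_\mu\leq C\|\A g\|$.

\emph{The other two norms.} Given $(x,\zeta)$, the variables $s$ and $\phi$ are centred Gaussians with standard deviations $|b|$ and $|\Xi|$. Writing $\E_v$ for the average over $v$, we get from H\"older's inequality
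\[
\big(\E_v[\ell^4\phi^4]\big)^{1/2}\leq C(d+|\nabla U|^2)|\nabla g|^2 .
\]
Also $\PP(|v|>3\sqrt d)\leq e^{-d}$. Splitting according to whether $|\nabla U|>3\sqrt d$ and using \eqref{tail}, we find
\begin{align*}
\|\one_{\T^c}\,\ell\phi\|_\mu^2&\leq C\|\A g\|^2+Cde^{-d/2}\|\nabla g\|^2,\\
\epsilon^2\|\ell\phi\|_\mu^2&\leq C\epsilon^2\|\A g\|^2+C\epsilon^2d\|\nabla g\|^2 .
\end{align*}
Finally $de^{-d/2}\leq C/d\leq Cm$ and $\epsilon^2d=m$. By \eqref{boch}, both right-hand sides are at most $C\|\A g\|^2$.
\end{proof}

\end{document}
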